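\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}
\begin{frontmatter}

\title{Estimating the quantile-based entropy function under length-biased sampling: universal strong consistency and an oracle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a bandwidth-free estimator of the quantile-based entropy function from length-biased data. After a vanishing trimming at the origin, it is strongly uniformly consistent on $[0,1-\epsilon]$ for every density with finite mean and finite entropy. We then compare it with an oracle that can evaluate the true log-density. If the truncations of the log-density satisfy a $p$-variation bound with $p<2$, as they do for every piecewise monotone density, the difference obeys a finite-sample inequality that needs no variance condition and holds for every nondecreasing sampling weight. Under further conditions, met by all non-uniform decreasing densities of finite entropy, the estimator inherits every rate and limit law that the oracle has for the entropy under length bias. This gives efficiency when the variance is finite, a normal limit at rate $\sqrt{n/\log n}$ when $0<f(0+)<\infty$, and stable limits when $f$ has a power pole at zero. The exponent in the inequality is optimal, and for $p>2$ no estimator matches the oracle uniformly.
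\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $X>0$ be a lifetime with density $f$, distribution function $F=1-\bar F$, quantile function $Q$ and quantile density $q=1/f(Q)$. Its Shannon entropy is $\xi=-\int f\log f=\int_0^1\log q$. \citet{SS} introduced the quantile-based entropy function
\begin{equation}\label{xi}
\xi(u)=\log(1-u)+\frac1{1-u}\int_u^1\log q(v)\,dv,\qquad 0\le u<1 .
\end{equation}
It is the entropy of the residual life at age $Q(u)$, and $\xi(0)=\xi$.

In prevalent cohorts and line-transect surveys, a unit enters the sample with probability proportional to its size. The observed variable $Y$ then has density $xf(x)/\mu$, where $\mu=\E X<\infty$. \citet{Cox} corrected for this bias with the weights $1/Y$. On this basis \citet{Sen} estimated $Q$, \citet{Akbari} estimated $q$, and \citet{Oliazadeh} and \citet{Rajesh} studied kernel estimators of $\xi$. Our starting point is \citet{PR}, who insert the estimators of \citet{Akbari} into $\int_0^1\log q$. Their almost sure rates are stated for bounded $f''$. They also require either a bounded $q''$, or $\E Y^{-2}<\infty$ together with a lower bound on $f$.

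Such conditions exclude basic lifetime models. The moment $\E Y^{-2}$ is infinite whenever $f(0+)>0$, and so for the exponential law and every other decreasing density. The Govindarajulu densities simulated by \citet{PR} are unbounded. For unbiased samples much more is known. \citet{DG} prove strong consistency without smoothness for compactly supported laws, \citet{BSY} prove efficiency for smooth densities with unbounded support, and \citet{HJWW} find minimax rates. The theory of \citet{MS} for functionals of a decreasing density covers the entropy when the density is bounded away from zero and infinity. None of these results deals with weights of infinite variance.

Two questions therefore arise. Can \eqref{xi} be recovered from length-biased data whenever it is finite? And what does it cost not to know $f$? For the second question the benchmark is the oracle
\begin{equation}\label{oracle0}
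\xi_n^*=-\sum_{i=1}^n Y_i^{-1}\log f(Y_i)\Big/\sum_{i=1}^n Y_i^{-1},
\end{equation}
whose behaviour follows from the classical theory of independent sums. We address both questions with one estimator.

\begin{itemize}
\item After a vanishing trimming, it is strongly uniformly consistent on $[0,1-\epsilon]$ for every density with finite mean and finite entropy (Theorem~\ref{thm:cons}).
\item Under a $p$-variation condition with $p<2$ (Assumption~2), its distance from the oracle obeys a self-normalized finite-sample bound (Theorem~\ref{thm:oracle}).
\item If also the entropy is finite and Assumption~3 holds, which mainly asks that $f$ be monotone near zero, this distance is negligible on every scale on which $\xi^*_n-\xi$ is tight (Theorem~\ref{thm:transfer}). Gaussian and stable limit laws follow.
\item For each $p<2$ no estimator improves the exponent in the bound, and for $p>2$ the oracle cannot be matched uniformly (Theorem~\ref{thm:lower}).
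\end{itemize}

Several ingredients are known. Estimating entropy from spacings goes back to \citet{Vasicek}. Transforming biased data by the primitive of the weight appears in \citet{EN}. Histograms of shortest code length, computed by dynamic programming, are due to \citet{RSY}. Our lower bound on code lengths adapts an argument of \citet{Barron}. \citet{Kont} obtained limit theorems for code lengths by comparison with the ideal code, and \citet{Shamir} obtained redundancy $n^{1/3+\epsilon}$ for classes of monotone discrete laws. The step that handles the sampling bias is to code the ordered sample from left to right and to weight the \emph{increments} of the shortest code length. Summation by parts then charges the large weights near the origin only for the redundancy of the first few observations.

Section~\ref{sec2} defines the code and lists the assumptions. Section~\ref{sec3} contains the estimator, the theorems and their proofs. Section~\ref{sec4} derives the limit laws and applies them to standard models, and Section~\ref{sec5} concludes.

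\section{Quantile density estimation}\label{sec2}

We allow any known nondecreasing weight $w:(0,\infty)\to(0,\infty)$ with $\mu=\E w(X)<\infty$. Length bias is the case $w(x)=x$. Fix a finite-valued Borel version of $f$. We observe $n\ge2$ independent variables with density $g=wf/\mu$ and distribution function $G$. From now on $Y_1<\dots<Y_n$ denotes the \emph{ordered} sample, and $Y_0=0$. Put
\[
a_i=\frac1{w(Y_i)},\qquad S_j=\sum_{i>j}a_i,\qquad F_n(x)=\frac1{S_0}\sum_{i=1}^n a_i1\{Y_i\le x\}.
\]
Thus $F_n$ is Cox's estimator of $F$. As in \citet{Sen}, the $u$th quantile corresponds to the index
\[
j(u)=\max\{j\ge0:F_n(Y_j)\le u\},\qquad 0\le u<1 .
\]
Note that $S_{j(u)}\ge(1-u)S_0$.

Let $W(y)=\int_0^yw$ and $Z_i=W(Y_i)$. The density of $W(Y)$ at the point $W(y)$ is $f(y)/\mu$, so the transformation restores the shape of $f$. For a block of ranks $(s,t]=\{s+1,\dots,t\}$ of length $m=t-s$, the statistic
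\[
\theta_{s,t}=\log\frac{n(Z_t-Z_s)}{m}
\]
estimates the log quantile density of $W(Y)$ on the block. Give the block the cost
\[
c(s,t)=m(1+\theta_{s,t})+\log\{4m^2(1+\theta_{s,t}^2)\}.
\]
Let $L_t$ be the least total cost of a partition of $(0,t]$ into blocks:
\begin{equation}\label{dp}
L_0=0,\qquad L_t=\min_{0\le s<t}\{L_s+c(s,t)\}.
\end{equation}
The recursion yields $L_1,\dots,L_n$ in $O(n^2)$ operations.

\section*{Assumptions}

Write $[y]_T=\max(-T,\min(y,T))$, and let $\log0=-\infty$. Each result states which of the following it uses.
\begin{enumerate}
\item $\int f|\log f|<\infty$.
\item There are $p\ge1$, $K\ge1$ and $h\in\mathbb R$ such that, for all $T\ge1$ and all finite sequences $0<t_0<t_1<\cdots$,
\[
\sum_r\big|[\log f(t_r)+h]_T-[\log f(t_{r-1})+h]_T\big|^p\le(KT)^p .
\]
\item The density is monotone on some interval $(0,x_0]$, and $f(0+)\in[0,\infty]$ differs from $e^{-\xi}$. Moreover $f(X)$ is not almost surely constant, and $\int_x^\infty f\log^2f<\infty$ for every $x>0$.
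\end{enumerate}

\section*{Remark}

If $(0,\infty)$ splits into $k$ intervals on each of which $f$ is monotone, Assumption~2 holds with $p=1$, $K=4k$ and any $h$. Jumps, poles, zeros and gaps in the support are all allowed. One may also admit finitely many bounded intervals on which $\log f$ is H\"older of order $1/p$. If the assumption holds for $h$, it holds for $h'$ with $K$ replaced by $K(1+|h-h'|)$. It also holds for every larger $p$.

When $\E X<\infty$, the integral of $f\log^2f$ over $\{f<1\}$ is finite, as one sees by splitting according to whether $f(x)\le(1+x)^{-4}$. Hence every non-uniform nonincreasing density with finite mean and finite entropy satisfies all three assumptions.

\section{Entropy estimation}\label{sec3}

For $0\le j<n$ define
\begin{align}
\hat H_j&=\frac1{S_j}\sum_{i>j}a_i(L_i-L_{i-1})-1+\log\frac{S_j}{n},\label{est}\\
H_j^*&=-\frac1{S_j}\sum_{i>j}a_i\log\frac{f(Y_i)}{\bar F(Y_j)} .\notag
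\end{align}
The proposed estimator of $\xi(u)$ is $\hat\xi_n(u)=\hat H_{j(u)}$, and the oracle is $\xi^*_n(u)=H^*_{j(u)}$. Under length bias, $\xi_n^*(0)$ is \eqref{oracle0}.

We use the following notation in all proofs. Let $U_i=G(Y_i)$, $U_{n+1}=1$, $a_{n+1}=0$, and
\begin{gather*}
E_i=n(U_i-U_{i-1}),\qquad \Delta_i=a_i-a_{i+1}\ge0,\qquad \psi(x)=x-1-\log x,\\
\ell=\log\frac\mu f,\qquad \ell_i=\ell(Y_i),\qquad
\lambda_{s,t}=\log\frac{Z_t-Z_s}{U_t-U_s},\qquad \lambda_i=\lambda_{i-1,i}.
\end{gather*}
The letter $C$ denotes constants that may change from line to line. The redundancy of the first $j$ observations is
\[
R_j=L_j-\sum_{i\le j}(\ell_i+E_i).
\]
Put $M_j=\sum_{i>j}a_iE_i$ and $N_j=n\bar F(Y_j)/\mu=n\int_{Y_j}^\infty dG/w$. Substitution in \eqref{est} and summation by parts give
\begin{equation}\label{id}
\hat H_j-H_j^*=\frac{\varepsilon_j}{S_j}+\Big(\frac{M_j}{S_j}-1-\log\frac{N_j}{S_j}\Big),
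\qquad \varepsilon_j=\sum_{i>j}\Delta_i(R_i-R_j).
\end{equation}
If $|R_i|\le\bar R_i$ for a nondecreasing sequence $\bar R_i$, then
\begin{equation}\label{abel}
|\varepsilon_j|\le2\sum_{i>j}\Delta_i\bar R_i .
\end{equation}

\begin{lemma}\label{lem:code}
The following hold for every density $f$.
\begin{enumerate}
\item[(a)] For every block and every real $\vartheta$,
\[
c(s,t)\le m\vartheta+ne^{-\vartheta}(Z_t-Z_s)+\log\{4em^2(1+\vartheta^2)\}.
\]
\item[(b)] For $0<\delta<1$, with probability at least $1-\delta$, we have $R_j\ge-\log(15\sqrt j/\delta)$ for all $1\le j\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $r=\theta_{s,t}-\vartheta$. The first two terms on the right exceed $m(1+\theta_{s,t})$ by $m(e^r-1-r)$, which is at least $|r|-1$. Since $\log(1+x^2)$ is $1$-Lipschitz, the claim follows.

(b) Regard the costs as functions of $x_i=n(Z_i-Z_{i-1})$. Integrate first over the simplex on which the block sum equals $me^\theta$, and then over $\theta$. With Stirling's bound this gives
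\[
\int_{(0,\infty)^m}e^{-c(s,t)}\,dx=\frac{m^me^{-m}}{(m-1)!}\,\frac{\pi}{4m^2}\le\sqrt{\frac\pi{32}}\;m^{-3/2}.
\]
The sum of these bounds over $m\ge1$ is less than $5/6$. Summing over all partitions, grouped by their number $k$ of blocks, we obtain
\[
\sum_{j\ge1}\int_{(0,\infty)^j}e^{-L_j}\,dx\le\sum_{k\ge1}(5/6)^k=5 .
\]
Let $g_j$ be the joint density of $(x_1,\dots,x_j)$, evaluated at the sample. Then $\sum_j\E(e^{-L_j}/g_j)\le5$. By Markov's inequality, with probability at least $1-\delta$ we have $L_j\ge-\log g_j-\log(5/\delta)$ for all $j$. Now
\[
g_j=\frac{n!}{(n-j)!\,n^j}\,(1-U_j)^{n-j}\exp\Big(-\sum_{i\le j}\ell_i\Big),
\]
and $(1-u)^{n-j}e^{nu}$ is largest at $u=j/n$. Put $\sigma_k=k!e^k/k^k$ and $\sigma_0=1$. Since $nU_j=\sum_{i\le j}E_i$,
\[
g_j\exp\sum_{i\le j}(\ell_i+E_i)\le\frac{\sigma_n}{\sigma_{n-j}}\le\frac{e\sqrt n}{\sqrt{n-j+1}}\le e\sqrt j .
\]
As $5e<15$, this proves (b).
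\end{proof}

Our first theorem needs only that the entropy be finite.

\begin{theorem}\label{thm:cons}
Let $w(x)=x$ and suppose that Assumption~1 holds. Put $t_n=(\log n)^2/n$ and $u_n=F_n(t_n)$. Then for every $\epsilon\in(0,1)$,
\[
\sup_{0\le u\le1-\epsilon}\big|\hat\xi_n(u\vee u_n)-\xi(u)\big|\longrightarrow0\qquad a.s.
\]
\end{theorem}

\begin{proof}
Let $j_0=\#\{i\ge1:Y_i\le t_n\}$. Only indices $j\ge j_0$ occur in the statement. We first show that $\max_{j\ge j_0}|\varepsilon_j|=o(n)$ a.s.

Fix $\eta>0$. Choose a positive step function $\tilde f$ with
\[
\int f\,|\log(f/\tilde f)|+\int|f-\tilde f|<\eta ,
\]
whose cells are finitely many intervals partitioning some $(0,2^k]$, together with the intervals $(2^{r-1},2^r]$, $r>k$, on which $\tilde f=4^{-r}$. Such a function exists. The contribution of $(2^k,\infty)$ is small for large $k$, because the entropy and the mean are finite. On $(0,2^k]$, replace $\log f$ by $[\log f]_T$ with $T$ large, and approximate this boundedly and almost everywhere by step functions. Note that $|\log\tilde f(x)|\le C\log(2+x)$.

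Call $i$ an entry if $Y_i$ is the smallest observation in its cell. Partition $(0,j]$ into the entries, taken singly, and the maximal runs of other indices. Apply Lemma~\ref{lem:code}(a) with $\vartheta=\log\{n(1+Z_i)\}$ to an entry $i$. Apply it with $\vartheta=\log(\mu/\tilde f)$ to a run $(s,t]$, noting that $\tilde f$ is constant on $[Y_s,Y_t]$. Charge the logarithmic term of each run to the entry preceding it. This gives $R_j\le\sum_{i\le j}r_i$, where
\begin{align*}
r_i={}&\Big|\log\frac{f(Y_i)}{\tilde f(Y_i)}\Big|+\frac n\mu\int_{Y_{i-1}}^{Y_i}x\,|f(x)-\tilde f(x)|\,dx\\
&+C\log\{n(2+Y_i)\}\,1\{i\text{ is an entry}\}.
\end{align*}
Lemma~\ref{lem:code}(b) with $\delta=n^{-2}$ and the Borel--Cantelli lemma give $\min_jR_j\ge-3\log n$ for all large $n$, a.s. Since $1$ is an entry, we may then take $\bar R_j=\sum_{i\le j}r_i$ in \eqref{abel}.

For $i>j_0$ the weight $a_i$ equals $a_i'=\min(a_i,1/t_n)$. Hence
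\[
\max_{j\ge j_0}|\varepsilon_j|\le2\sum_{i=1}^n(a_i'-a_{i+1}')\bar R_i=2\sum_{i=1}^na_i'r_i .
\]
In this sum the entry of the leftmost cell contributes $O(t_n^{-1}\log n)=o(n)$ through the third term of $r_i$. The other entries contribute $O(\log n)$ in total, because the cells grow geometrically. For the second term of $r_i$ use $a_ix\le1$ on $(Y_{i-1},Y_i]$, and for the first use the strong law. We obtain $\limsup n^{-1}\max_{j\ge j_0}|\varepsilon_j|\le2\eta/\mu$ a.s., and $\eta$ is arbitrary.

Next, $0\le N_j-M_j\le N_0-M_0$. Here $M_0/n$ is a lower Riemann sum of the monotone function $1/G^{-1}$, whose integral is $N_0/n=1/\mu$. Its mesh tends to zero a.s., so $N_0-M_0=o(n)$ a.s.

For any $G$-integrable function $\zeta$, the averages $n^{-1}\sum_i\zeta(Y_i)1\{Y_i>t\}$ converge to their means uniformly in $t$, a.s. This follows from the Glivenko--Cantelli argument applied to $\zeta^+$ and $\zeta^-$. Taking $\zeta(y)=1/y$ gives $\max_j|S_j-N_j|=o(n)$ and $\sup|F_n-F|\to0$. As $F$ is continuous, $u_n\to0$ and $\sup_u|F(Y_{j(u)})-u|\to0$.

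By \eqref{id}, $\hat H_j-H^*_j\to0$ uniformly over $j\ge j_0$ with $S_j\ge\epsilon S_0$. Taking $\zeta(y)=y^{-1}\log f(y)$ gives $H_j^*-\xi(F(Y_j))\to0$ uniformly over the same $j$. Since $\xi(\cdot)$ is continuous on $[0,1)$, the theorem follows.
\end{proof}

We turn to the comparison with the oracle. With $p$ and $h$ as in Assumption~2, define
\begin{gather*}
\gamma=\frac{2p}{p+2},\qquad A=2+|h+\log\mu|,\qquad z_i=1+|\log f(Y_i)+h|,\\
v_j^2=\sum_{i\le j}z_i^2,\qquad V^2=\sum_{i=1}^na_i^2z_i^2,\qquad \rho=\frac{a_1}{V}\le1 .
\end{gather*}
For $h=\xi$, the ratio $V/S_0$ plays the role of a standard error for the oracle, and $\rho$ measures the share of the largest weight in it. Let
\[
\bar f_i=\frac{\int_{Y_{i-1}}^{Y_i}wf}{\int_{Y_{i-1}}^{Y_i}w},\qquad
d_i=\log^+\frac{f(Y_i)}{e\bar f_i}=(\lambda_i-\ell_i-1)^+,\qquad D=\sum_{i=1}^na_id_i .
\]
The term $D$ records rises of $f$ by more than a factor $e$ within a single spacing. It vanishes when $f$ is nonincreasing.

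\begin{lemma}\label{lem:red}
Suppose that Assumption~2 holds and $0<\delta<1$. With probability at least $1-\delta$, for all $1\le j\le n$,
\[
R_j\le C(Kv_j)^\gamma\log^2(Av_j/\delta)+2\sum_{i\le j}d_i ,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\omega$ be the oscillation of $\ell$ on $(Y_s,Y_t]$, which is infinite if $f$ has a zero there. Call the block $(s,t]$ flat if $m\omega^2\le1$.

\emph{The cost of one block.} Condition on $Y_s$ and $Y_t$, and suppose that the block is flat. The $m-1$ observations between them form a sample from $g$ restricted to $(Y_s,Y_t)$. Under this law $\ell$ has range at most $\omega$, and $\E e^{\ell}=e^{\lambda_{s,t}}$. The lemma of \citet{Hoeffding} gives $\lambda_{s,t}-\E\ell\le\omega^2/8$. His inequality gives $\sum_{s<i<t}(\E\ell-\ell_i)\le\omega\sqrt{m\tau/2}$, except with probability $e^{-\tau}$. Also $|\lambda_{s,t}-\ell_t|\le\omega\le1$. Take $\tau=\log(2t^3/\delta)$ and sum over $s<t$. With probability at least $1-\delta$, every flat block satisfies
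\[
\sum_{s<i\le t}(\lambda_{s,t}-\ell_i)\le2+\sqrt{\log(2t^3/\delta)} .
\]
Let $t\le j$, so that $t\le v_j^2$ and $1+|\ell_t|\le Av_j$. On the above event, Lemma~\ref{lem:code}(a) with $\vartheta=\lambda_{s,t}$ shows that every flat block satisfies
\begin{equation}\label{block}
c(s,t)-\sum_{s<i\le t}(\ell_i+E_i)\le C\log(Av_j/\delta)+2d_t .
\end{equation}
The same choice of $\vartheta$ gives \eqref{block} for every block of length one, flat or not. Indeed $\lambda_t\le\ell_t+1+d_t$, and $x+\log(1+x^2)$ has derivative in $[0,2]$.

\emph{The number of blocks.} Partition $(0,j]$ from the left. From the current endpoint $s$, take the longest flat block $(s,t]$ with $t\le j$, and take $t=s+1$ if there is none. For every block but the last, $(s,t+1]$ is not flat. So some $x\in(Y_s,Y_{t+1}]$ has $|\ell(x)-\ell_t|\ge(8m)^{-1/2}$.

For $T=2,4,8,\dots$, let $\mathcal B_T$ be the set of these blocks with $T/2\le z_t<T$. For such a block $|\log f(Y_t)+h|<T-1$. Hence the values of $[\log f+h]_T$ at $x$ and at $Y_t$ also differ by at least $(8m)^{-1/2}$. The intervals $(Y_s,Y_{t+1}]$ of the odd-numbered blocks are disjoint, and so are those of the even-numbered blocks. Assumption~2 therefore gives
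\[
\sum_{\mathcal B_T}(8m)^{-p/2}\le2(KT)^p .
\]
Within a block $z_i\ge\max(1,z_t-1)\ge T/4$, so $\sum_{\mathcal B_T}m\le16v_j^2/T^2$. By H\"older's inequality,
\[
|\mathcal B_T|\le\Big(\sum_{\mathcal B_T}m^{-p/2}\Big)^{\frac2{p+2}}\Big(\sum_{\mathcal B_T}m\Big)^{\frac p{p+2}}\le C(Kv_j)^\gamma ,
\]
because the powers of $T$ cancel. At most $\log_2(2v_j)$ of the sets $\mathcal B_T$ are nonempty. Summing \eqref{block} over the partition proves the lemma.
\end{proof}

\begin{theorem}\label{thm:oracle}
Let $w$ be any nondecreasing weight as in Section~\ref{sec2}, and suppose that Assumption~2 holds with $p<2$. For all $n\ge2$ and $0<\delta<1$, with probability at least $1-\delta$, simultaneously for $0\le j<n$,
\[
|\hat H_j-H_j^*|\le\frac1{S_j}\Big\{C_pK^\gamma V\rho^{1-\gamma}\log^2\frac{A}{\delta\rho}+4D\Big\}+1\{j=0\}\log\frac1{\bar F(Y_1)} .
\]
The constant $C_p$ depends only on $p$.
\end{theorem}

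The last term accounts for the mass below the smallest observation. For nonincreasing $f$ we have $K=4$, $\gamma=2/3$ and $D=0$. The main term is then $V/S_j$ times $\rho^{1/3}$, up to logarithms, whatever the tails of $f$ and of the weights.

\begin{proof}
Put $B=K^\gamma V\rho^{1-\gamma}\log^2(A/\delta\rho)$ and $\Phi(v)=(Kv)^\gamma\log^2(Av/\delta)$. The weights are nonincreasing, so $v_i\le V/a_i$. Since $\Phi$ is increasing on $[1,\infty)$ and $\gamma<1$,
\begin{equation}\label{key}
\sum_{i=1}^n\Delta_i\Phi(v_i)\le\int_0^{a_1}\Phi(V/a)\,da\le C_pB .
\end{equation}
Apply Lemmas~\ref{lem:code}(b) and~\ref{lem:red}, each with $\delta/3$. We may then take $\bar R_i=C\Phi(v_i)+2\sum_{k\le i}d_k$ in \eqref{abel}, and we obtain $|\varepsilon_j|\le C_pB+4D$ for all $j$.

It remains to bound the bracket in \eqref{id}, which we call $\Gamma_j$. For $m=t-s\le n$, the variable $U_t-U_s$ has the law of $U_m$. The binomial Chernoff bounds give $\P\{m\psi(nU_m/m)>\tau\}\le2e^{-\tau}$. Let $\tau_t=\log(12t^3/\delta)$. With probability at least $1-\delta/3$,
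\begin{equation}\label{chern}
m\,\psi\{n(U_t-U_s)/m\}\le\tau_t\qquad(0\le s<t\le n+1,\ m\le n).
\end{equation}
In particular $E_t\le2\tau_t+2$. Since $i\le v_i^2$, both $\tau_i$ and $E_{i+1}$ are at most $C\Phi(v_i)$.

Monotonicity of $w$ gives $N_j\ge M_j$, and so $\Gamma_j\le\psi(M_j/S_j)$. We have
\[
S_j=\sum_{i>j}\Delta_i(i-j),\qquad M_j=\sum_{i>j}\Delta_i\,n(U_i-U_j).
\]
By convexity of $\psi$, \eqref{chern} and \eqref{key},
\[
S_j\Gamma_j\le\sum_{i>j}\Delta_i(i-j)\,\psi\Big(\frac{n(U_i-U_j)}{i-j}\Big)\le\sum_{i=1}^n\Delta_i\tau_i\le C_pB .
\]
In the other direction, let $j\ge1$. Since $\log x\le x-1$, and $1/w\le a_i$ to the right of $Y_i$,
\[
-S_j\Gamma_j\le N_j-M_j\le\sum_{i=j}^n\Delta_iE_{i+1}\le C_pB .
\]
For $j=0$ use the same argument with $N'=N_1+a_1E_1$ in place of $N_0$. Here $N'-M_0=N_1-M_1$, and the replacement costs $\log(N_0/N')\le\log(N_0/N_1)=-\log\bar F(Y_1)$.
\end{proof}

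The next theorem shows that, under length bias, all terms in this bound are negligible on the oracle's own scale. It does not require the oracle to have a limit law. Define
\[
\phi(y)=-\frac\mu y\{\log f(y)+\xi\},
\]
so that $\E\phi(Y)=0$ and
\begin{equation}\label{lin}
\xi_n^*(0)-\xi=\frac1{\mu S_0}\sum_{i=1}^n\phi(Y_i),\qquad \frac{\mu S_0}{n}\to1\quad a.s.
\end{equation}

\begin{theorem}\label{thm:transfer}
Let $w(x)=x$ and suppose that Assumptions~1--3 hold with $p<2$. Let $b_n$ be any positive numbers with $b_n\{\xi_n^*(0)-\xi\}=O_P(1)$. Then for every $\epsilon\in(0,1)$,
\[
b_n\sup_{0\le u\le1-\epsilon}\big|\hat\xi_n(u)-\xi_n^*(u)\big|\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
By the Remark we may take $h=\xi$ and $1<p<2$. Put $s_n=n/b_n$, so that $\sum\phi(Y_i)=O_P(s_n)$. Split $D=D_0+D_1$ according to whether $Y_i\le x_0$ or $Y_i>x_0$. In view of Theorem~\ref{thm:oracle}, it suffices to prove
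\begin{equation}\label{goal}
V=O_P(s_n),\qquad \rho=o_P(1),\qquad nF(Y_1)+D_0+D_1=o_P(s_n).
\end{equation}

\emph{Step 1: the size of $V$.} Let $\phi_1,\dots,\phi_n$ be the values of $\phi$ in the order of sampling, and let $\phi_i'$ be independent copies. Then $\sum(\phi_i-\phi_i')=O_P(s_n)$. Given their absolute values, these differences have independent fair signs. By the Paley--Zygmund inequality, the square of their sum is at least $\frac14\sum(\phi_i-\phi_i')^2$ with conditional probability at least $3/16$. Hence $\sum(\phi_i-\phi_i')^2=O_P(s_n^2)$. As $\phi(Y)$ is nondegenerate, this forces $n=O(s_n^2)$.

Choose $\kappa$ with $\P(|\phi'_1|\le\kappa)\ge1/2$. Given the $\phi_i$, with probability at least $1/3$,
\[
\tfrac14\sum\phi_i^2\le\sum\phi_i^21\{|\phi_i'|\le\kappa\}\le2\sum(\phi_i-\phi_i')^2+2n\kappa^2 .
\]
Thus $\sum\phi_i^2=O_P(s_n^2)$. Near the origin $|\log f+\xi|$ is bounded below, and elsewhere the weights are bounded. So $V^2\le C(n+\sum\phi_i^2)=O_P(s_n^2)$. Also $V\ge S_0/\sqrt n\sim\sqrt n/\mu$.

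\emph{Step 2: the origin when $f(0+)<\infty$.} If $f$ vanishes near zero, decrease $x_0$ so that $f=0$ on $(0,x_0]$. Then $D_0=0$, $a_1\le1/x_0$ and $nF(Y_1)\le\mu nU_1/x_0=O_P(1)$.

Otherwise $Y_1\to0$ and $\bar f_1=2\mu U_1/Y_1^2\to f(0+)$. If $f$ is nonincreasing on $(0,x_0]$, then $D_0=0$ and $F(Y_1)\sim Y_1\bar f_1$. If it is nondecreasing there and $Y_1\le x_0$, then $F(Y_1)\le Y_1\bar f_1$. In that case $\bar f_i\ge f(Y_{i-1})$ for $i\ge2$ with $Y_i\le x_0$, and telescoping gives $D_0\le a_1\log\{f(x_0)/\bar f_1\}$. Since $a_1^2=\bar f_1/(2\mu U_1)$ and $nU_1$ has an exponential limit, both cases give
\[
a_1+nF(Y_1)+D_0=O_P(\sqrt n)\,\bar f_1^{1/2}(1+|\log\bar f_1|).
\]
If $f(0+)=0$, this is $o_P(\sqrt n)$. If $f(0+)>0$, it is $O_P(\sqrt n)$; but then $\E\phi^2(Y)=\infty$, so $V/\sqrt n\to\infty$ a.s., and $s_n/\sqrt n\to\infty$ by Step~1. In every case the claims in \eqref{goal} about $\rho$, $F(Y_1)$ and $D_0$ hold.

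\emph{Step 3: the origin when $f(0+)=\infty$.} Now $D_0=0$ and $\rho\le1/z_1\to0$. Decrease $x_0$ so that $-\phi$ is positive and nonincreasing on $(0,x_0]$. Fix $t>0$ and define $y_n$ by $G(y_n)=t/n$. Since $\P(Y_1\le y_n)\to1-e^{-t}>0$, Step~1 gives $|\phi(y_n)|=O(s_n)$.

The variance of $\sum\phi^2(Y_i)1\{y_n<Y_i\le x_0\}$ is at most $\phi^2(y_n)$ times its mean. If the mean were not $O(s_n^2)$, Chebyshev's inequality would contradict Step~1 along a subsequence. Together with Assumption~3, this gives
\[
n\,\E[\phi^2(Y)1\{Y>y_n\}]=O(s_n^2).
\]
Condition on $Y_1>y_n$, an event whose probability tends to $e^{-t}$. The sum $\sum\phi(Y_i)$ is still $O_P(s_n)$, and its conditional variance is $O(s_n^2)$. Hence its conditional mean is $O(s_n)$. Because $\E\phi(Y)=0$, this mean equals
\[
\frac n{1-t/n}\int_0^{y_n}f(\log f+\xi)\ \ge\ nF(y_n)\{\log f(y_n)+\xi\}.
\]
So $nF(y_n)=o(s_n)$. As $\P(Y_1>y_n)\le e^{-t}$ and $t$ is arbitrary, $nF(Y_1)=o_P(s_n)$.

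\emph{Step 4: $D_1=o_P(\sqrt n)$.} In this step, sums and maxima are restricted to $Y_i>x_0$. Since $\int_{x_0}^\infty f\log^2f<\infty$,
\[
\sum a_i^2z_i^2=O_P(n),\qquad \Lambda:=\max a_iz_i^2=o_P(n),\qquad \sum_{Y_i>n}a_iz_i^2=o_P(n).
\]
With probability tending to one, all $U_i-U_{i-1}$ exceed $n^{-3}$, and then $\lambda_i\le\log(n^3Y_i^2)$. We work on this event.

If $Y_i>n$, then $d_i\le5\log Y_i+A+z_i$. By the Cauchy--Schwarz inequality, these indices contribute at most
\[
5\log n+A+\Big(\sum_{Y_i>n}a_iz_i^2\Big)^{1/2}=o_P(\sqrt n).
\]

For the remaining indices, $\lambda_i-\xi-\log\mu\le T_0:=6\log n$ when $n$ is large. Let $T_r=2^rT_0$. Sort those with $d_i>0$ into $I_0=\{i:z_i\le T_0\}$ and $I_r=\{i:T_{r-1}<z_i\le T_r\}$, $r\ge1$. Some $x\in(Y_{i-1},Y_i]$ has $f(x)\le\bar f_i$, that is, $\ell(x)\ge\lambda_i$. For $i\in I_r$, the values of $[\log f+\xi]_{T_r}$ at $x$ and at $Y_i$ therefore differ by at least $\lambda_i-\ell_i=1+d_i$. By Assumption~2,
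\[
\sum_{I_r}(1+d_i)^p\le(KT_r)^p .
\]
So $I_0$ contributes $O(\log^pn)$. Let $p'>2$ be the conjugate exponent of $p$. For $r\ge1$, H\"older's inequality gives
\begin{align*}
\sum_{I_r}a_id_i&\le2K\Big(\sum_{I_r}(a_iz_i)^{p'}\Big)^{1/p'}\\
&\le2K\Big(\sum a_i^2z_i^2\Big)^{1/p'}\min\Big(\frac{T_r}{x_0},\frac{2\Lambda}{T_r}\Big)^{1-2/p'}.
\end{align*}
The sum of the last factor over $r$ consists of two geometric series and is at most $C\Lambda^{1/2-1/p'}$. The total is $O_P(n^{1/p'})\,o_P(n^{1/2-1/p'})=o_P(\sqrt n)$. This completes the proof of \eqref{goal}.
\end{proof}

Finally we show that the exponent $\gamma$ in Theorem~\ref{thm:oracle} cannot be lowered, and that a restriction on $p$ is needed. Let $\mathcal F_{p,n}$ consist of the densities on $[1,2]$ that satisfy Assumption~2 with the given $p$, with $h=0$ and $K=14$, and for which
\[
\int f\log^2f\le1,\qquad \log f\le2n^{1/(p+2)},\qquad f(y)\le ef(x)\quad(1\le x<y\le2).
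\]

\begin{theorem}\label{thm:lower}
Let $w(x)=x$ and $p\ge1$.
\begin{enumerate}
\item[(a)] If $p<2$, then $\hat\xi_n(0)-\xi_n^*(0)=O_P(n^{-2/(p+2)}\log^2n)$, uniformly over $\mathcal F_{p,n}$.
\item[(b)] For every $\eta>0$, with the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\xi_n}\ \sup_{f\in\mathcal F_{p,n}}\P\big\{|\tilde\xi_n-\xi_n^*(0)|>n^{-2/(p+2)-\eta}\big\}\ge\tfrac12 .
\]
\item[(c)] If $p>2$, then (b) also holds with $\xi$ in place of $\xi_n^*(0)$. So no estimator is uniformly $\sqrt n$-consistent over $\mathcal F_{p,n}$, although the oracle is.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) On this class $a_i\in[1/2,1]$, $A\le3$, $\E V^2\le8n$ and $F(Y_1)\le2U_1$. Also $d_i=0$ for $i\ge2$, and $d_1\le2n^{1/(p+2)}+\log(2/U_1)$. Since $V\rho^{1-\gamma}\le V^\gamma$, the claim follows from Theorem~\ref{thm:oracle}.

(b) We use priors with matching moments, as in \citet{LNS} and \citet{WY}. We may assume $\eta<1/3$. Put
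\[
J=\lfloor n^{p/(p+2)}\rfloor,\qquad \beta=J^{1/p},\qquad \kappa=n^{-1-\eta/2},\qquad b=J\kappa e^{-\beta}.
\]
Divide $[1,1+b]$ into $J$ equal cells. For $\tau\in[0,1/3]^J$, let $f_\tau$ equal $e^\beta(1+\tau_r)$ on the two outer quarters of cell $r$ and $e^\beta(1-\tau_r)$ on its middle half. On $(1+b,2]$ let it equal $(1-J\kappa)/(1-b)$.

For large $n$, every $f_\tau$ lies in $\mathcal F_{p,n}$. Indeed $\int f_\tau\log^2f_\tau\le J\kappa(\beta+1)^2+o(1)\to0$, and the two pointwise conditions are clear. The function $[\log f_0]_T$ has total variation at most $6T$. The difference $[\log f_\tau]_T-[\log f_0]_T$ is a step function bounded by $1/2$ with at most $4J$ jumps, and it vanishes unless $T>\beta-1$. Its $p$-variation is therefore at most $8T$, since $(4J)^{1/p}\le4\beta$. This verifies Assumption~2.

By the symmetry of each cell, neither $\mu$ nor the probability $\kappa_r\in[\kappa/2,2\kappa]$ that $Y$ falls in cell $r$ depends on $\tau$. Given that $Y$ falls there, it lies in the outer quarters with probability $(1+\tau_r)/2$. Let
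\[
\chi(t)=\tfrac12\{(1+t)\log(1+t)+(1-t)\log(1-t)\},
\]
and fix an integer $k>2/\eta$. Since $\chi$ is not a polynomial, some finite signed measure on $[0,1/3]$ annihilates all polynomials of degree at most $k$ but not $\chi$. Its normalized positive and negative parts $\nu_0,\nu_1$ have the same first $k$ moments, and $\int\chi\,d\nu_0\ne\int\chi\,d\nu_1$. Under hypothesis $l\in\{0,1\}$, draw the $\tau_r$ independently from $\nu_l$ and then sample.

The likelihood is a product of polynomials in the separate $\tau_r$, whose degrees are the cell counts. The two marginal densities of the sample thus agree unless some cell contains more than $k$ observations. This event has probability at most $J(2n\kappa)^{k+1}\to0$. So the two error probabilities of any test sum to at least $1-o(1)$.

Let $m_n=n\sum\kappa_r\asymp Jn^{-\eta/2}$, which tends to infinity. Given $\tau$, the sum $\sum_i\log(f_\tau/f_0)(Y_i)$ has mean $n\sum\kappa_r\chi(\tau_r)$ and variance at most $m_n$. Under either prior, this mean has variance at most $\sum(n\kappa_r)^2\le m_n$ for large $n$. Inserting the weights $a_i$ changes the sum by at most $nb\to0$. Under hypothesis $l$, therefore,
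\[
-\frac1{m_n}\Big\{S_0\,\xi_n^*(0)+\sum_ia_i\log f_0(Y_i)\Big\}\longrightarrow\int\chi\,d\nu_l\quad\text{in probability.}
\]
Replacing $\xi_n^*(0)$ by $\tilde\xi_n$ turns the left side into a statistic. Since $S_0\le n$, it changes by $o(1)$ on the event $|\tilde\xi_n-\xi_n^*(0)|\le n^{-2/(p+2)-\eta}$. Consider the test that selects the nearer of the two limits. Up to events of probability $o(1)$, it errs only when this event fails. This proves (b).

(c) On the class, $\E\phi^2(Y)\le2$ and $\mu S_0\ge n/2$. By \eqref{lin}, $\xi_n^*(0)-\xi=O_P(n^{-1/2})$ uniformly. We may assume $2/(p+2)+\eta<1/2$, and the claim then follows from (b) applied with $\eta/2$.
\end{proof}

\section{Analysis of lifetime models}\label{sec4}

\subsection{Limit laws}

\begin{corollary}\label{cor}
Let $w(x)=x$ and suppose that Assumptions~1--3 hold with $p<2$. Write $\hat\xi_n=\hat\xi_n(0)$.
\begin{enumerate}
\item[(i)] If $\sigma^2=\mu\int x^{-1}f(x)\{\log f(x)+\xi\}^2dx<\infty$, then $\sqrt n(\hat\xi_n-\xi)\Rightarrow N(0,\sigma^2)$, and $\hat\xi_n$ is efficient in the nonparametric model.
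\item[(ii)] If $0<f(0+)<\infty$, then
\[
\sqrt{\frac n{\log n}}\,(\hat\xi_n-\xi)\Rightarrow N\Big(0,\ \tfrac12\mu f(0+)\{\log f(0+)+\xi\}^2\Big).
\]
\item[(iii)] Suppose $f(x)\sim cx^{\alpha-2}$ as $x\downarrow0$, where $c>0$ and $1<\alpha<2$. Then $n^{1-1/\alpha}(\hat\xi_n-\xi)/\log n$ converges in law to a nondegenerate $\alpha$-stable variable with mean zero, totally skewed to the left.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:transfer} and \eqref{lin}, it suffices to find the limit of $\sum\phi(Y_i)$.

In (i) this is the central limit theorem, and $\hat\xi_n$ is asymptotically linear with influence function $\phi$. Let $\zeta$ be bounded with $\E\zeta(Y)=0$. The path $g(1+t\zeta)$ corresponds to $f_t\propto f(1+t\zeta)$, whose entropy has derivative $-\int f\zeta(\log f+\xi)=\E[\zeta(Y)\phi(Y)]$ at $t=0$. So $\phi$ is the efficient influence function. An estimator that is asymptotically linear in it is regular and efficient \citep[Lemma~25.23]{vdV}.

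In (ii) and (iii), $\phi(Y)1\{Y>x\}$ is square integrable for every $x>0$, so only the origin matters. We use the classical criteria for domains of attraction \citep[Section~XVII.5]{Feller}.

In (ii), $G(y)\sim f(0+)y^2/(2\mu)$, and hence
\[
\E[\phi^21\{|\phi|\le t\}]\sim\mu f(0+)\{\log f(0+)+\xi\}^2\log t .
\]
This function is slowly varying. So $s_n^{-1}\sum\phi(Y_i)\Rightarrow N(0,1)$ when $s_n^2\sim n\E[\phi^21\{|\phi|\le s_n\}]$, which gives the stated variance.

In (iii), $G(y)\sim cy^\alpha/(\mu\alpha)$ and $\phi(y)\sim-\mu(2-\alpha)y^{-1}\log(1/y)$. The left tail of $\phi(Y)$ is regularly varying with index $-\alpha$, and the right tail is negligible beside it. The centred sum therefore has the stated stable limit, with norming $|\phi(G^{-1}(1/n))|\sim Cn^{1/\alpha}\log n$.
\end{proof}

\subsection{Examples}

The following densities are all piecewise monotone and satisfy Assumptions~1--3.

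The Govindarajulu law with $Q(u)=(\beta+1)u^\beta-\beta u^{\beta+1}$ and $\beta<1$ has $\sigma^2=\mu\int_0^1\{\log q(u)-\xi\}^2Q(u)^{-1}du<\infty$. It falls under (i), although its density is unbounded. So do the three generalized lambda laws simulated by \citet{PR}.

Their study also includes $\beta=1$. Here $f(0+)=1/2$, $\mu=2/3$ and $\xi=\log2-1$, so $\E Y^{-2}=\infty$. Part (ii) gives $\sqrt{n/\log n}\,(\hat\xi_n-\xi)\Rightarrow N(0,1/6)$. For every exponential law the corresponding limit is $N(0,1/2)$.

Gamma and Weibull laws with shape parameter $k<1$ fall under (iii), with $\alpha=1+k$.

\section{Conclusion}\label{sec5}

The estimator \eqref{est}, slightly trimmed, recovers the quantile-based entropy function from length-biased data whenever the mean and the entropy are finite. Under Assumptions~1--3 with $p<2$, it estimates the entropy as well, to first order, as the weighted average of the true log-density. The rate and the limit law in Corollary~\ref{cor} are then determined by the behaviour of $f$ at the origin.

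The boundary case $p=2$ and the exact power of the logarithm in Theorem~\ref{thm:oracle} remain open. Efficiency is proved only when $\sigma^2<\infty$; in the other two regimes we prove equivalence with the oracle. We have not studied finite-sample performance by simulation.

\end{document}
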